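\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\uni{\mathrm{unif}}
\DeclareMathOperator{\tr}{tr}
\title{An entropy inequality for weighted sums over finite fields\\
and the polarization time of linear kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent and identically
distributed, with $X_i$ in a finite field. For every multiplier
$\lambda$ that generates the field, we bound the gain
$H(X_1+\lambda X_2\mid Y_1,Y_2)-H(X_1\mid Y_1)$ from below in terms of
the distance $t$ of $H(X_1\mid Y_1)$ from its extreme values. The bound
is sharp up to constant factors in the gain and in $t$. It is governed
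by the number of values that small integer polynomials take at
$\lambda$. Over a prime field, an explicit multiplier guarantees a gain
of order $\sqrt t$ for $t\ge1$, and no multiplier guarantees a higher
order. The same count determines how many recursion levels a polarizing
linear kernel needs to polarize half of the synthetic channels of its
worst memoryless channel, up to factors that depend only on the kernel
size and the polarization threshold. It also bounds the scaling exponent
from above. Over $\F_p$, Ar\i kan's kernel needs $\Theta(\log^2p)$
levels and the best linear $2\times2$ kernel needs $\Theta(\log p)$.
Lower bounds for sums of dilates modulo a prime follow as a corollary.
\end{abstract}

\section{Introduction and Main Results}
Polar codes \cite{Arikan} rest on the fact that adding two independent
copies of a symbol raises its conditional entropy.
\c Sa\c so\u glu \cite{Sasoglu} expressed this as an inequality, valid
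modulo any prime and uniform in the side information, and deduced
polarization from it. He also suggested putting a permutation of the
alphabet into the basic transform, and asked whether one fixed mapping
suffices for composite alphabet sizes. It does \cite{Sasoglu12,MT}.
Two quantitative questions remain. How much entropy gain does a given
mapping guarantee? How many times must it be applied? We answer these,
up to constant factors, for linear mappings over finite fields.

Let $\F=\F_q$ have characteristic $p$. Entropies are measured in nats.
A \emph{source} is a pair $Z=(X,Y)$, where $X\in\F$ and $Y$ is discrete,
with no bound on its alphabet size. Write
$$
H(Z)=H(X\mid Y),\qquad J(Z)=\ln q-H(Z),\qquad t(Z)=\min\{H(Z),J(Z)\}.
$$
We also use two other measures of closeness to the extremes, and their
minimum:
$$
P_e(Z)=\E\big[1-\max_xP(x\mid Y)\big],\qquad
T(Z)=\E\,\|P(\cdot\mid Y)-\uni\|_1,\qquad \rho(Z)=\min\{P_e(Z),T(Z)\}.
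$$
A memoryless channel $W$ with input alphabet $\F$ is identified with the
source formed by a uniform input and its output. Its normalized
symmetric capacity is $I(W)=J(W)/\ln q$.

A \emph{kernel} is an invertible $\ell\times\ell$ matrix $G$ over $\F$.
Take $\ell$ independent copies $(X_j,Y_j)$ of $Z$, put
$U_1^\ell=GX_1^\ell$, and define
$$
Z^{(i)}=\big(U_i,\,(U_1^{i-1},Y_1^\ell)\big),\qquad i=1,\dots,\ell.
$$
The polarization process starts at $Z_0=Z$ and moves from $Z_n$ to
$Z_n^{(i)}$, with $i$ chosen uniformly and independently at each step.
If $Z$ is a channel, $Z_n$ is a random one of its $N=\ell^n$ synthetic
channels. By the chain rule, $H(Z_n)$ is a martingale.

We may reorder the inputs of $G$, rescale its outputs, and add multiples
of earlier outputs to later ones. These operations change each $Z_n$
only by scaling its symbol, shifting the symbol by a function of the
side information, and relabeling the side information. They leave $H$,
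$P_e$ and $T$ unchanged. By Gaussian elimination we may therefore assume
\begin{equation}\label{eq:normal}
U_i=X_i+\sum_{j>i}g_{ij}X_j .
\end{equation}
Let $\Gamma=(g_1,\dots,g_r)$ list the nonzero $g_{ij}$, and assume
$r\ge1$. Mori and Tanaka \cite{MT} showed that $G$ polarizes all sources
exactly when $\Gamma$ generates the field. We then call $G$
\emph{polarizing}. For $\ell=2$ the transform is $U_1=X_1+\lambda X_2$,
$U_2=X_2$, and its entropy gain is
$$
\Delta_\lambda(Z)=H(X_1+\lambda X_2\mid Y_1,Y_2)-H(X_1\mid Y_1).
$$

Most known bounds on the gain concern Ar\i kan's choice $\lambda=1$.
For prime $q$, Guruswami and Velingker \cite{GV} proved
$\Delta_1(Z)\ge q^{-O(1)}t(Z)$ and asked for the true dependence on $q$.
Without side information, the least gain modulo a prime approaches half
a bit for large $t$ \cite{GGK,Wang}, as it does over the integers
\cite{Tao}. Abbe, Li and Madiman \cite{ALM} studied weighted sums and
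observed that other multipliers can gain more. B\l asiok et al.\
\cite{BGNRS} proved that every polarizing kernel over a prime field has
a finite scaling exponent, which depends on the kernel and the field.

Our results are stated in terms of one arithmetic quantity. For $k\ge1$
let
$$
B_k=\left\{Q(g_1,\dots,g_r):\
\begin{array}{l}
Q\in\mathbb Z[x_1,\dots,x_r]\text{ has degree less than $k$ in each variable,}\\
\text{and its coefficients have absolute value less than }2^k
\end{array}\right\}\subseteq\F,
$$
and put
$$
\kappa(t)=\min\{k\ge1:\ln|B_k|\ge t\},\qquad
\kappa_*=\kappa(\ln q)=\min\{k\ge1:B_k=\F\},
$$
with $\min\emptyset=\infty$. Thus $\kappa_*$ is finite exactly when $G$
is polarizing. Throughout, $c$ and $C$ denote positive constants that
depend only on $\ell$, unless another dependence is indicated. They never
depend on the field, the entries of $G$, or the source.

\begin{theorem}\label{thm:gain}
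Let $\lambda\in\F$ be nonzero, and compute $\kappa$ from
$\Gamma=(\lambda)$. The following hold with absolute constants.
\begin{enumerate}
\item[(a)] Every source $Z$ satisfies
$$
\Delta_\lambda(Z)\ge\frac{c\,t}{\kappa(2t)},\qquad\text{where }t=t(Z).
$$
\item[(b)] If $0<t\le\frac12\ln q$ and $\kappa(2t)<\infty$, there is a
source $Z$ without side information for which $ct\le t(Z)\le2t$ and
$\Delta_\lambda(Z)\le Ct/\kappa(2t)$.
\end{enumerate}
\end{theorem}

The two copies must be identically distributed here, since rescaling
$X_2$ would remove $\lambda$. The form of the bound resembles the
isoperimetric inequality of Coulhon and Saloff-Coste \cite{CSC}, with
entropy in the role of volume. Since $|B_k|\le2^{k(k+1)}$ when $r=1$,
part (b) shows that no multiplier guarantees a gain of order higher than
$\sqrt t$. Over prime fields this order is attained.

\begin{corollary}\label{cor:dilates}
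Let $p$ be an odd prime.
\begin{enumerate}
\item[(a)] For $\lambda=2^{\lfloor\sqrt{\log_2p}\rfloor}$, and also for
all but at most $p^{0.9}$ nonzero $\lambda\in\F_p$, every source over
$\F_p$ satisfies $\Delta_\lambda(Z)\ge c\min\{t(Z),\sqrt{t(Z)}\}$. For
these $\lambda$, every $A\subset\F_p$ with $2\le|A|\le p/2$ satisfies
$$
|A+\lambda A|\ge|A|\exp\Big(c\sqrt{\ln\min\{|A|,\,p/|A|\}}\Big).
$$
\item[(b)] Let $0<\alpha\le\frac12$, let $\lambda\ge\lambda_0(\alpha)$
be an integer, and let $p\ge p_0(\alpha,\lambda)$. If
$A\subseteq\F_p$ and $|A|\ge\alpha p$, then
$|A+\lambda A|\ge\alpha p\exp\big(c\sqrt{\ln(1/\alpha)}\big)$.
\end{enumerate}
\end{corollary}

For real sets and transcendental $\lambda$, the factor
$\exp(c\sqrt{\ln|A|})$ was proved by Conlon and Lim \cite{CL1}, matching
constructions in \cite{KL,KP}. For the modular problem in (b), the same
authors \cite{CL2} gave examples with factor
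$\exp(C\sqrt{\ln(1/\alpha)})$ and a lower bound with a smaller power of
the logarithm. Part (b) closes the gap between the two powers.

The second theorem concerns kernels of any size.

\begin{theorem}\label{thm:speed}
Let $G$ be a polarizing $\ell\times\ell$ kernel over any finite field,
and let $N=\ell^n$.
\begin{enumerate}
\item[(a)] For every source and every $n$,
$$
\Pr\big[\rho(Z_n)>e^{-N^c}\big]\le CN^{-c/\kappa_*^2}.
$$
For every channel $W$ there is a polar code with kernel $G$, length $N$
and rate at least $I(W)-CN^{-c/\kappa_*^2}$ whose error probability under
successive cancellation decoding is at most $Ne^{-N^c}$. In particular,
the scaling exponent is at most $C\kappa_*^2$.
\item[(b)] There are a constant $\delta_0=\delta_0(\ell)>0$ and an
additive noise channel $Z_0$ such that, for $0<\epsilon<1$ and
$n\le c\,\epsilon^3\kappa_*^2$,
$$
\Pr\big[\delta_0<I(Z_n)<1-\delta_0\big]\ge1-\epsilon.
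$$
\end{enumerate}
\end{theorem}

Fix $0<\delta\le\delta_0$. Define the \emph{polarization time} $\tau(G)$
as the least $n$ for which $\Pr[\delta<I(Z_n)<1-\delta]\le\frac12$ holds
for every channel.

\begin{corollary}\label{cor:time}
With implied constants depending only on $\ell$ and $\delta$, every
polarizing kernel has $\tau(G)=\Theta(\kappa_*^2)$. Ar\i kan's kernel
over $\F_p$ has $\tau=\Theta(\log^2p)$. The least value of $\tau$ among
polarizing $\ell\times\ell$ kernels is
$$
\Theta\big((\log p)^{4/(\ell^2-\ell+2)}\big)\ \text{ over }\F_p,
\qquad
\Theta\big(m^{4/(\ell^2-\ell)}\big)\ \text{ over }\F_{2^m}.
$$
\end{corollary}

Over $\F_p$, a single multiplier thus lowers the block length at which
polarization sets in from $p^{\Theta(\log p)}$ to $p^{\Theta(1)}$.

In \cite{Sasoglu}, polarization is derived from an entropy inequality.
We argue in the opposite direction. We first bound the time that the
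process can spend unpolarized, and then show that a source with too
small a gain would exceed that time. The central statement is the
following.

\begin{lemma}\label{lem:main}
For every kernel with $r\ge1$ and every initial source:
\begin{enumerate}
\item[(a)] if $\Psi\in\{H,J\}$ and $0<t\le\frac12\ln q$, then
$$
\sum_{n\ge0}\Pr\big[t/2<\Psi(Z_n)<3t/2\big]\le C\kappa(2t)^2;
$$
\item[(b)] if $\theta>0$, then
$\sum_{n\ge0}\Pr[\rho(Z_n)>\theta]\le C(\ell,\theta)\,\kappa_*^2$.
\end{enumerate}
\end{lemma}

The idea behind it is short. About $\kappa_*$ consecutive additions make
any source that is not almost deterministic almost uniform. The process
is very unlikely to follow such a path. However, the entropies along the
path, viewed as functions of its starting point $Z_n$, are bounded
supermartingales, and their fluctuations dominate the gains along the
path. These gains can therefore be large only for a limited time.
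Sections~\ref{sec:gain} and~\ref{sec:speed} derive the theorems from
Lemma~\ref{lem:main}, which is proved in Section~\ref{sec:main}.

\section{Proof of Theorem~\ref{thm:gain}}\label{sec:gain}
The lemmas of this section hold for every kernel of the form
\eqref{eq:normal} and do not use Lemma~\ref{lem:main}. For $g\ne0$
define the sources
$$
S_gZ=\big(X_1+gX_2,\,(Y_1,Y_2)\big),\qquad
R_gZ=\big(X_2,\,(X_1+gX_2,Y_1,Y_2)\big).
$$
The chain rule gives
\begin{equation}\label{eq:SR}
\Delta_g(Z)=H(S_gZ)-H(Z)=J(R_gZ)-J(Z)\ge0.
\end{equation}
Write $(X,Y)\succeq Z'$ if $Z'$ is distributed as $(X,f(Y))$ for some
function $f$. Then $Z\succeq Z'$ implies $H(Z)\le H(Z')$, and the
relation is preserved by $S_g$ and $R_g$.

The next lemma is a form of the fibring inequality of Gowers, Green,
Manners and Tao \cite{GGMT}. For Ar\i kan's binary kernel it is a known
ordering of the synthetic channels \cite{BDOT,Schurch}.

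\begin{lemma}\label{lem:commute}
For all $Z$, $i$ and $g\neq0$,
$$
S_g(Z^{(i)})\succeq(S_gZ)^{(i)}\qquad\text{and}\qquad
(R_gZ)^{(i)}\succeq R_g(Z^{(i)}).
$$
\end{lemma}
\begin{proof}
Arrange $2\ell$ independent copies of $Z$ in two rows, with symbol
vectors $X$ and $X'$. Put $U=GX$, $U'=GX'$ and $V=U+gU'=G(X+gX')$. Each
of the four sources observes all $2\ell$ side informations.

Both sources in the first relation have symbol $V_i$. The left one also
observes $(U_1^{i-1},U'^{\,i-1}_1)$, whereas the right one observes only
$V_1^{i-1}$. Both sources in the second relation have symbol $U'_i$. The
left one observes $(V_1^\ell,U'^{\,i-1}_1)$. This determines
$(V_i,U_1^{i-1},U'^{\,i-1}_1)$, which is what the right one observes.
\end{proof}

Let $\Phi(Z)=\sum_{j=1}^r\Delta_{g_j}(Z)$.

\begin{lemma}\label{lem:step}
Let $D_i=H(Z^{(i)})-H(Z)$. Then $|D_i|\le\Phi(Z)$ for all $i$. Moreover,
for each $g$ in $\Gamma$,
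$$
\max_iD_i\ge\Delta_g(Z)/\ell\qquad\text{and}\qquad
\min_iD_i\le-\Delta_g(Z)/\ell.
$$
\end{lemma}
\begin{proof}
All entropies and mutual informations in this proof are conditioned on
$Y_1^\ell$. By \eqref{eq:normal}, $U_1^i$ and $X_1^i$ determine each
other once $X_{i+1}^\ell$ is known. Hence
$$
\sigma_i:=D_1+\dots+D_i=H(U_1^i)-H(X_1^i)=I(U_1^i;X_{i+1}^\ell)\ge0.
$$
If $g=g_{ij}$, then
$$
\sigma_i\ge I(U_i;X_{i+1}^\ell)=H(U_i)-H(X_i)\ge\Delta_g(Z).
$$
Since $\sigma_0=\sigma_\ell=0$, the two displayed claims follow.

For independent $X,V,V'$, data processing gives
$I(V';X+V+V')\le I(V';X+V')$. This is the Kaimanovich--Vershik inequality
\cite{KV},
$$
H(X+V+V')-H(X+V)\le H(X+V')-H(X).
$$
Applied repeatedly, it bounds $H(U_i)-H(X_i)$ by the sum of
$\Delta_{g_{ij}}(Z)$ over the nonzero $g_{ij}$ in row $i$. Subadditivity
of entropy now gives $0\le\sigma_i\le\Phi(Z)$ for every $i$, and so
$|D_i|\le\Phi(Z)$.
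\end{proof}

\begin{lemma}\label{lem:slow}
For $u>0$, $M>1$ and $n\ge0$,
$$
\Pr\Big[\max_{m\le n}|H(Z_m)-H(Z_0)|\ge u\Big]
\le\frac1M+\frac{nM^2\Phi(Z_0)^2}{u^2}.
$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:commute},
$$
\frac1\ell\sum_iH\big(S_g(Z^{(i)})\big)
\le\frac1\ell\sum_iH\big((S_gZ)^{(i)}\big)=H(S_gZ).
$$
Thus $\Phi(Z_n)$ is a nonnegative supermartingale. The probability that
it ever exceeds $M\Phi(Z_0)$ is at most $1/M$. Stop the martingale
$H(Z_n)$ when this first happens. By Lemma~\ref{lem:step}, the stopped
martingale has increments of size at most $M\Phi(Z_0)$, and Kolmogorov's
maximal inequality gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(a)]
We may assume $t>0$ and $\kappa(2t)<\infty$. Run the process from $Z$
with the $2\times2$ kernel of multiplier $\lambda$, so that
$\Phi=\Delta_\lambda$. Choose $\Psi\in\{H,J\}$ with $\Psi(Z)=t$, and let
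$\sigma$ be the first time at which $|H(Z_n)-H(Z)|\ge t/2$.
Lemma~\ref{lem:main}(a) gives $\E\sigma\le C\kappa(2t)^2$. Hence
$\Pr[\sigma\le n]\ge3/4$ for $n=\lceil4C\kappa(2t)^2\rceil$.
Lemma~\ref{lem:slow}, with $M=2$ and $u=t/2$, then gives
$$
\frac34\le\frac12+\frac{16n\,\Delta_\lambda(Z)^2}{t^2}.
$$
Therefore $\Delta_\lambda(Z)\ge t/(8\sqrt n)$.
\end{proof}

The sources with small gain will be uniform on the sets $B_k$, in the
spirit of \cite{KL,KP}. Put $b(k)=\ln|B_k|$.

\begin{lemma}\label{lem:sets}
For integers $k,m\ge1$:
\begin{enumerate}
\item[(a)] $B_k+gB_k\subseteq B_{k+1}$ for every $g$ in $\Gamma$;
\item[(b)] $b(mk)\le m^{r+1}b(k)$;
\item[(c)] if $|B_k|>q^{5/6}$, then $B_{(r+4)k}=\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), split the exponent vectors into $m^r$
boxes of side $k$, and write each coefficient with $m$ signed digits in
base $2^k$. This places $B_{mk}$ inside a sum of $m^{r+1}$ dilates of
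$B_k$.

For (c), Cauchy--Schwarz and Parseval give
$|\sum_{z,z'\in B_k}\chi(zz')|\le|B_k|\sqrt q$ for every nontrivial
additive character $\chi$. So each element of $\F$ has at least
$|B_k|^6/q-(|B_k|\sqrt q)^3>0$ representations as
$z_1z_2+z_3z_4+z_5z_6$ with $z_i\in B_k$. Such an expression is the value
of a polynomial with degrees below $2k$ and coefficients of absolute
value below $3k^r4^k\le2^{(r+4)k}$.
\end{proof}

\begin{lemma}\label{lem:example}
If $0<t\le\frac12\ln q$ and $\kappa(2t)<\infty$, there is a source $Z$
without side information such that $ct\le t(Z)\le2t$ and
$\Phi(Z)\le Ct/\kappa(2t)$.
\end{lemma}
\begin{proof}
Let $k_0=\lfloor\kappa(2t)/(2r+10)\rfloor$. If $k_0=0$, any source with
entropy $t$ and no side information will do, since
$\Delta_g(Z)\le H(Z)$.

Suppose $k_0\ge1$. Then $\kappa(2t)\le(4r+20)k_0$, so $b(k_0)\ge ct$ by
Lemma~\ref{lem:sets}(b). Also $2(r+4)k_0<\kappa(2t)$. This gives
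$b(2k_0)<2t$ and $B_{2(r+4)k_0}\ne\F$, and hence
$b(2k_0)\le\frac56\ln q$ by Lemma~\ref{lem:sets}(c). There is a $k$ with
$k_0\le k<2k_0$ and $b(k+1)-b(k)\le2t/k_0$. Let $X$ be uniform on $B_k$.
Then $ct\le H(Z)\le2t$ and $J(Z)\ge\frac16\ln q\ge t/3$. By
Lemma~\ref{lem:sets}(a), $\Delta_g(Z)\le2t/k_0$ for every $g$ in
$\Gamma$.
\end{proof}

Theorem~\ref{thm:gain}(b) is the case $\ell=2$ of this lemma.

\begin{proof}[Proof of Corollary~\ref{cor:dilates}]
For (a), it suffices to find a $k$ such that
\begin{equation}\label{eq:free}
|B_j|\ge2^{j^2}\ \text{ for all }j\le k,\qquad\text{and}\qquad
\kappa_*\le5k.
\end{equation}
Indeed, \eqref{eq:free} gives $\kappa(2t)\le C(1+\sqrt t)$ for all
$t\le\frac12\ln p$, and Theorem~\ref{thm:gain}(a) applies. The statement
about sets follows by taking $X$ uniform on $A$, since then
$\Delta_\lambda\le\ln(|A+\lambda A|/|A|)$.

Let $k=\lfloor\sqrt{\log_2p}\rfloor$ and $\lambda=2^k$. For $j\le k$,
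the integers $\sum_{i<j}a_i\lambda^i$ with $0\le a_i<2^j$ are distinct
and less than $p$. The set $B_{k+3}$ contains the residues of all
nonnegative integers below $2^{k(k+3)}\ge2^{(k+1)^2}>p$. So
\eqref{eq:free} holds.

For the claim about most $\lambda$, we may assume that $p$ is large,
since $\kappa_*\le\lceil\log_2p\rceil$ always. Take the largest $k$ with
$k2^{k(k+1)}\le p^{0.9}$. Then $2^{k^2}>p^{5/6}$. Exclude the roots
modulo $p$ of all nonzero polynomials in the definition of $B_k$. There
are at most $p^{0.9}$ of them. For any other $\lambda$, polynomials of
degree below $k$ with coefficients in $[0,2^k)$ take distinct values.
Together with Lemma~\ref{lem:sets}(c), this gives \eqref{eq:free}.

For (b), pass to a subset with $|A|=\lceil\alpha p\rceil$, and let $X$ be
uniform on it. For large $p$ we have
$\frac12\ln(1/\alpha)\le t(Z)\le\ln(1/\alpha)$. Put
$k=\lceil\sqrt{3\ln(1/\alpha)}\rceil$. If $\lambda\ge2^k$ and
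$p>\lambda^k$, then $|B_k|\ge2^{k^2}\ge e^{2t(Z)}$. Hence
$\kappa(2t(Z))\le k$, and Theorem~\ref{thm:gain}(a) gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:speed}}\label{sec:speed}
Near the extremes we follow the usual pattern \cite{AT,BGNRS}: a small
parameter is never multiplied by more than a constant, and is sometimes
squared. Using $P_e$ and $T$ keeps the constants independent of $q$.

\begin{lemma}\label{lem:square}
For every $i$, $\rho(Z^{(i)})\le2\ell\rho(Z)$. For some $i$ and $j$,
$\rho\big((Z^{(i)})^{(j)}\big)\le4\ell^2\rho(Z)^2$.
\end{lemma}
\begin{proof}
Guessing each input separately gives $P_e(Z^{(i)})\le\ell P_e(Z)$. The
conditional law of $U_1^\ell$ given $Y_1^\ell$ is within $\ell T(Z)$ of
uniform in expected $\mathcal L_1$ distance. The same then holds for
$U_1^i$ and $U_1^{i-1}$, so $T(Z^{(i)})\le2\ell T(Z)$ by the triangle
inequality. This proves the first claim.

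Let $i$ be the first row with some $g_{ij}\ne0$. The earlier outputs are
$X_1,\dots,X_{i-1}$, and they give no further information on $U_i$. For
distributions $P_1$ and $P_2$ on $\F$,
$$
P_1*P_2-\uni=(P_1-\uni)*(P_2-\uni),
$$
and further convolution cannot increase the distance from uniform. Hence
$T(Z^{(i)})\le T(Z)^2$. This gives the second claim when $\rho(Z)=T(Z)$.

Now let $j$ be the last column with some $g_{ij}\ne0$. Then $U_j=X_j$,
and $U_1^{j-1}$ depends only on $X_1^j$. Given $U_1^{j-1}$, the vector
$X_1^j$ lies on a known line whose direction $v$ has $v_j=1$. Since
column $j$ has a nonzero entry above the diagonal, $v_{j'}\neq0$ for some
$j'<j$. A correct guess of either $X_j$ or $X_{j'}$ therefore yields
$U_j$. So $Z^{(j)}$ has two estimators whose errors are independent, each
of probability $P_e(Z)$. Repeating the argument, $(Z^{(j)})^{(j)}$ has
four such estimators. A majority vote fails only if two of them err,
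which has probability at most $6P_e(Z)^2$. This gives the second claim
when $\rho(Z)=P_e(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}(a)]
Put $s(Z)=\ln(1/\rho(Z))$ and
$$
\gamma=\ln(4\ell^2),\qquad s_0=4\ell^2\gamma,\qquad
\beta=1-\frac1{4\ell^2},\qquad V_m=\min\{1,\,s_0/s(Z_{2m})\}.
$$
Call the index $m$ \emph{central} if $s(Z_{2m})<s_0$. By
Lemma~\ref{lem:square}, two steps always take $s$ to at least $s-\gamma$,
and with probability at least $\ell^{-2}$ they take it to at least
$2(s-\gamma)$. If $m$ is not central, then $s-\gamma\ge\beta s$, and so
\begin{equation}\label{eq:contract}
\E[V_{m+1}\mid Z_{2m}]\le\frac{1-1/(2\ell^2)}{\beta}\,V_m\le\beta V_m.
\end{equation}
At central indices $V_m=1$. Hence $V_m$ is a supermartingale, and the
probability of a central index at or after $m$ is at most $\E V_m$.

Apply Lemma~\ref{lem:main}(b), with $\theta=e^{-s_0}$, from the first
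central index onward. The expected number of central indices is then at
most $C\kappa_*^2V_0$. Summing \eqref{eq:contract} shows that the other
indices contribute at most $V_0/(1-\beta)$ to $\sum_m\E V_m$. Therefore
$$
\sum_{m\ge0}\E V_m\le C'\kappa_*^2V_0.
$$
The terms are nonincreasing, so $\E V_M\le V_0/2$ for
$M=\lceil2C'\kappa_*^2\rceil$. This holds for every initial source, and
the Markov property gives $\E V_m\le2^{-\lfloor m/M\rfloor}$.

Given $n$, let $m=\lfloor n/4\rfloor$ and $m'=\lfloor n/2\rfloor$. Let
$\mathcal E$ be the event that no index from $m$ onward is central. Then
$\Pr[\mathcal E^c]\le2^{-\lfloor m/M\rfloor}$, and \eqref{eq:contract}
gives $\E[V_{m'}\mathbf 1_{\mathcal E}]\le\beta^m$. Outside an event of
probability at most
$$
2^{-\lfloor m/M\rfloor}+\beta^{m/2}\le CN^{-c/\kappa_*^2},
$$
we thus have $s(Z_n)\ge s_0\beta^{-m/2}-\gamma\ge N^c$. This is the first
assertion.

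For the code, note that $x\ln x\le2(x-1)\ln q$ on $[1,q]$, by convexity.
Applying this to the values $qP(x\mid y)\ge1$ shows that $I(Z)\le T(Z)$
for every channel $Z$. With $\epsilon=e^{-N^c}$ we get
$$
I(W)=\E I(Z_n)\le\Pr[P_e(Z_n)\le\epsilon]+\Pr[\rho(Z_n)>\epsilon]+\epsilon.
$$
Send information on the synthetic channels with $P_e\le\epsilon$. Their
fraction is at least $I(W)-CN^{-c/\kappa_*^2}$. By the union bound, as
in \cite{Arikan}, successive cancellation errs with probability at most
$N\epsilon$ on average over uniform frozen symbols, and hence for some
choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}(b)]
Use the source of Lemma~\ref{lem:example}, with $t=\frac12\ln q$, as
additive noise. The resulting channel has the same values of $H$ and
$\Phi$ as the noise. So $2\delta_0\le I(Z_0)\le1-2\delta_0$ for some
$\delta_0(\ell)>0$, and $\Phi(Z_0)\le C\ln q/\kappa_*$. Now apply
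Lemma~\ref{lem:slow} with $u=\delta_0\ln q$ and $M=2/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $h$ be the binary entropy function. We have $I\le T$, and Fano's
inequality gives $1-I\le P_e+h(P_e)/\ln2$. Thus $\delta<I<1-\delta$
forces $\rho$ to exceed a positive number that depends only on $\delta$.
The two parts of Theorem~\ref{thm:speed} now give
$\tau=\Theta(\kappa_*^2)$.

For Ar\i kan's kernel, $B_k$ consists of the residues of the integers of
absolute value at most $k(2^k-1)$, so $\kappa_*=\Theta(\log p)$.

For the minima, let $d=\ell(\ell-1)/2$. Every kernel has $r\le d$, and
hence $|B_k|\le\min\{p,2^{k+1}\}^{k^d}$. This gives
$\kappa_*\ge c(\log p)^{1/(d+1)}$ over $\F_p$, and
$\kappa_*\ge m^{1/d}$ over $\F_{2^m}$. Both bounds are attained up to
constants. For odd $p$, take $k=\lceil(\log_2p)^{1/(d+1)}\rceil$ and
$g_i=2^{k^i}$ for $1\le i\le d$. Then $B_k$ contains the residues of all
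nonnegative integers below $2^{k^{d+1}}$, so $B_k=\F_p$. For $\F_{2^m}$,
including $\F_2$, take $k=\lceil m^{1/d}\rceil$ and
$g_i=\omega^{k^{i-1}}$, with $\omega$ a primitive element. Then $B_k$
contains the span of $1,\omega,\dots,\omega^{m-1}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:main}
We treat $\Psi=H$ and $\Psi=J$ together. Extend $g_1,\dots,g_r$
periodically to an infinite sequence. Let $O_0Z=Z$, and for $j\ge1$ let
$$
O_jZ=\begin{cases}
S_{g_j}\cdots S_{g_1}Z&\text{if }\Psi=H,\\
R_{g_j}\cdots R_{g_1}Z&\text{if }\Psi=J.
\end{cases}
$$
Put $\psi_j(Z)=\Psi(O_jZ)$. By \eqref{eq:SR},
\begin{equation}\label{eq:incr}
\psi_{j+1}(Z)-\psi_j(Z)=\Delta_{g_{j+1}}(O_jZ)\ge0.
\end{equation}
The first lemma below shows that $\psi_K(Z_n)$ is seldom much larger than
$\psi_0(Z_n)$. The other two give lower bounds on their difference.

\begin{lemma}\label{lem:chain}
For $u>0$ and $K\ge1$,
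$$
\sum_{n\ge0}\E\Big[\big(\min\{\psi_K(Z_n),u\}-\min\{\psi_0(Z_n),u\}\big)^2\Big]
\le\ell^3K^2u^2.
$$
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:commute} $j$ times, using that $S_g$ and $R_g$
preserve $\succeq$. In both cases this gives
\begin{equation}\label{eq:dom}
\psi_j(Z^{(i)})\le\Psi\big((O_jZ)^{(i)}\big).
\end{equation}
The average over $i$ of the right side is $\psi_j(Z)$. So $\psi_j(Z_n)$
is a supermartingale in $n$, and so is $M_n^j=\min\{\psi_j(Z_n),u\}$.
Since $0\le M_n^j\le u$, expanding the square gives
$$
\E\big[(u-M_{n+1}^j)^2\big]-\E\big[(u-M_n^j)^2\big]
\ge\E\big[(M_{n+1}^j-M_n^j)^2\big].
$$
Summing over $n$,
\begin{equation}\label{eq:qv}
\sum_{n\ge0}\E\big[(M_{n+1}^j-M_n^j)^2\big]\le u^2.
\end{equation}

Next apply Lemma~\ref{lem:step} to the source $O_jZ$. Together with
\eqref{eq:incr} and \eqref{eq:dom}, it yields an $i$ for which
$$
\psi_j(Z^{(i)})\le\psi_j(Z)-\frac{\psi_{j+1}(Z)-\psi_j(Z)}{\ell}.
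$$
This $i$ is chosen with probability $1/\ell$. Therefore
\begin{equation}\label{eq:swap}
\E\big[(M_{n+1}^j-M_n^j)^2\mid Z_n\big]\ge\ell^{-3}(M_n^{j+1}-M_n^j)^2.
\end{equation}
The truncation does no harm here. If $\psi_j(Z_n)<u$, the whole drop is
seen by $M^j$, and otherwise the right side of \eqref{eq:swap} is zero.
Finally, Cauchy--Schwarz gives
$$
(M_n^K-M_n^0)^2\le K\sum_{j<K}(M_n^{j+1}-M_n^j)^2.
$$
Take expectations, sum over $n$, and use \eqref{eq:swap} and
\eqref{eq:qv}.
\end{proof}

The next lemma plays the part that separation of cyclic shifts plays in
\cite{Sasoglu}. Its proof uses the Fourier method of Hal\'asz
\cite{Halasz}.

\begin{lemma}\label{lem:mix}
Let $0<\theta,\epsilon<1$ and $k\ge1$. There is an integer $K$, with
$1\le K\le C(\ell,\theta,\epsilon)\,k$, such that for every source $Z$,
$$
\psi_K(Z)\ge\ln|B_k|-\epsilon,
$$
provided that $P_e(Z)\ge\theta$ in the case $\Psi=H$, and that
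$T(Z)\ge\theta$ in the case $\Psi=J$.
\end{lemma}
\begin{proof}
Let $\chi(x)=\exp(2\pi\mathrm i\tr(x)/p)$, where $\tr$ is the trace to
$\F_p$. Define $f_Z\colon\F\to[0,1]$ by
$$
f_Z(x)=\begin{cases}
\E\,\big|\sum_zP(z\mid Y)\chi(xz)\big|^2&\text{if }\Psi=H,\\[2pt]
\E\sum_z\sqrt{P(z\mid Y)P(z+x\mid Y)}&\text{if }\Psi=J.
\end{cases}
$$
We need three properties of this function.

First, applying $S_g$ in the case $\Psi=H$, or $R_g$ in the case
$\Psi=J$, turns $f_Z(x)$ into $f_Z(x)f_Z(gx)$. For $S_g$ this follows
from independence. For $R_g$, shifting $X_2$ by $x$ while holding
$X_1+gX_2$ fixed shifts $X_1$ by $-gx$. The sum therefore factors as
$f_Z(x)f_Z(-gx)$, and $f_Z$ is even.

Second,
\begin{equation}\label{eq:renyi}
e^{-\Psi(Z)}\le\frac1q\sum_xf_Z(x).
\end{equation}
In the two cases the right side equals $\E\sum_zP(z\mid Y)^2$ and
$q^{-1}\E(\sum_z\sqrt{P(z\mid Y)})^2$. So \eqref{eq:renyi} follows from
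Jensen's inequality and the bounds
$-\ln\sum_zP(z)^2\le H(P)\le2\ln\sum_z\sqrt{P(z)}$.

Third, $f_Z(x)=\E\operatorname{Re}\chi(x\Xi)$ for a random variable
$\Xi\in\F$ with $\Pr[\Xi\ne0]\ge\theta':=\theta^2/4$. For $\Psi=H$, let
$\Xi$ be the difference of two conditionally independent samples of $X$
given $Y$. Then $\Pr[\Xi\ne0]\ge P_e(Z)$. For $\Psi=J$, Parseval's
identity gives the representation with
$$
\Pr[\Xi=\xi]=\frac1q\,\E\,\Big|\sum_z\sqrt{P(z\mid Y)}\,\chi(\xi z)\Big|^2.
$$
The standard bound
$\|P-P'\|_1^2\le4\big(1-(\sum_z\sqrt{P(z)P'(z)})^2\big)$, with $P'$
uniform, then gives $\Pr[\Xi\ne0]\ge T(Z)^2/4$.

Take $K=3rs$, where the integer $s\ge k$ will be chosen below. Write
$g^w=\prod_ig_i^{w_i}$ and $\mu(w)=\prod_i\binom{3s}{w_i}$ for
$w\in\{0,\dots,3s\}^r$, and put
$$
\Lambda(y)=\sum_w\mu(w)\big(1-\operatorname{Re}\chi(g^wy)\big).
$$
The first and third properties, the bound $f\le e^{f-1}$, and Jensen's
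inequality give
$$
f_{O_KZ}(x)=\prod_wf_Z(g^wx)^{\mu(w)}
\le e^{-\E\Lambda(x\Xi)}
\le\E\big[e^{-\theta'\Lambda(x\Xi)}\mid\Xi\ne0\big].
$$
Multiplication by a nonzero element permutes $\F$. Averaging over $x$ and
using \eqref{eq:renyi}, we get
$e^{-\psi_K(Z)}\le q^{-1}\sum_ye^{-\theta'\Lambda(y)}$.

Let $\|v\|$ denote the distance from $v$ to the nearest integer, and put
$$
\nu(y)=\max_{w\in\{0,\dots,k-1\}^r}\|\tr(g^wy)/p\|.
$$
We have $\mu(w)\ge2^s$ for $w\in\{s,\dots,s+k-1\}^r$, and
$1-\cos2\pi v\ge8\|v\|^2$. After the change of variable
$y\mapsto(g_1\cdots g_r)^sy$, this yields
\begin{equation}\label{eq:bohr}
e^{-\psi_K(Z)}\le\frac1q\sum_y\exp\big(-8\theta'2^s\nu(y)^2\big).
\end{equation}

Choose $0<\eta<\frac14$ with $\cos^{-2}(2\pi\eta)\le1+\epsilon/2$. If
$\nu(y)\le\eta k^{-r}2^{-k}$, then $\|\tr(zy)/p\|\le\eta$ for all
$z\in B_k$, and so $|\sum_{z\in B_k}\chi(zy)|\ge|B_k|\cos2\pi\eta$. By
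Parseval, there are at most $(1+\epsilon/2)q/|B_k|$ such $y$. Every other
term of the sum in \eqref{eq:bohr} is at most
$$
\exp\big(-8\theta'\eta^2\,2^sk^{-2r}4^{-k}\big).
$$
Since $\ln|B_k|\le(k+1)k^r$, this is at most $\epsilon/(2|B_k|)$ when
$s/k$ is a sufficiently large constant, depending on $\ell$, $\theta$ and
$\epsilon$. Hence $e^{-\psi_K(Z)}\le(1+\epsilon)/|B_k|$.
\end{proof}

It remains to treat the sources that Lemma~\ref{lem:mix} excludes. Part
(a) below is close in spirit to the low-entropy case in \cite{GV}.

\begin{lemma}\label{lem:ends}
Let $g\ne0$.
\begin{enumerate}
\item[(a)] If $P_e(Z)\le10^{-4}$, then $\Delta_g(Z)\ge H(Z)/4$.
\item[(b)] If $T(Z)\le\frac12$, then $\Delta_g(Z)\ge J(Z)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call a distribution $P$ \emph{peaked} if $1-\max_xP(x)\le0.01$. By
Markov's inequality, $P(\cdot\mid Y)$ is peaked with probability at least
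$0.99$.

Let $X_1,X_2$ be independent with peaked laws. Shift them so that their
most likely values are $0$, and put $a_i=\Pr[X_i\ne0]$ and
$a=(a_1+a_2)/2$. The event $X_1+gX_2\ne0$ has probability between $1.98a$
and $2a$. First reveal whether this event occurs. Then condition on which
of the $X_i$ are nonzero, and keep only the cases where exactly one is.
This gives
$$
H(X_1+gX_2)\ge h(1.98a)+0.99\sum_{i=1}^2\big(H(X_i)-h(a_i)\big).
$$
The bounds $x\ln(1/x)\le h(x)\le x\ln(e/x)$ imply
$h(1.98a)\ge\frac43h(a)$ for $a\le0.01$. By concavity of $h$,
$$
H(X_1+gX_2)\ge\frac43\cdot\frac{H(X_1)+H(X_2)}2.
$$
Use this bound when both posteriors in $S_gZ$ are peaked. When exactly
one is peaked, bound the entropy of the sum from below by the entropy of
the other posterior. Averaging gives
$H(S_gZ)\ge0.99\cdot\frac43H(Z)\ge\frac54H(Z)$.

(b) We use the following result of Cohen et al.\ \cite{Cohen}. If any two
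rows of a stochastic matrix are within total variation distance $\eta$,
then applying the matrix to two distributions multiplies their relative
entropy by at most $\eta$. Given $Y_2=y_2$, the channel
$x\mapsto x+gX_2$ preserves the uniform distribution. Any two of its rows
are within total variation distance $\|P(\cdot\mid y_2)-\uni\|_1$. Apply
the result to $P(\cdot\mid y_1)$ and $\uni$, and average over the
independent $Y_1$ and $Y_2$. We obtain $J(S_gZ)\le T(Z)J(Z)$, and
$\Delta_g(Z)=J(Z)-J(S_gZ)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(a) Assume that $k=\kappa(2t)$ is finite. Take $K\le Ck$ from
Lemma~\ref{lem:mix}, with $\theta=10^{-4}$ and $\epsilon=10^{-5}$. We
claim that every source $Z$ with $t/2<\Psi(Z)<3t/2$ satisfies
\begin{equation}\label{eq:gap}
\min\{\psi_K(Z),2t\}-\psi_0(Z)\ge t/8.
\end{equation}
If the hypothesis of the corresponding part of Lemma~\ref{lem:ends}
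holds, then $\psi_K\ge\psi_1\ge\psi_0+t/8$. As $2t-\psi_0>t/2$, this gives
\eqref{eq:gap}.

Otherwise Lemma~\ref{lem:mix} gives $\psi_K\ge2t-\epsilon$, so the left
side of \eqref{eq:gap} is at least $t/2-\epsilon$. In this case
$\Psi(Z)>10^{-4}$, because $H\ge P_e$ and, by Pinsker's inequality,
$J\ge T^2/2$. Hence $t>\frac23\cdot10^{-4}$, and $t/2-\epsilon\ge t/8$.
This proves the claim.

Lemma~\ref{lem:chain}, with $u=2t$, now gives
$$
\sum_{n\ge0}\Pr[t/2<\Psi(Z_n)<3t/2]\le256\,\ell^3K^2.
$$

(b) Assume that $\theta<1$ and $\kappa_*<\infty$. Take $K$ from
Lemma~\ref{lem:mix}, with $k=\kappa_*$ and $\epsilon=0.1$. If
$\rho(Z)>\theta$, then $\psi_K(Z)\ge\ln q-0.1$ for both choices of
$\Psi$. For at least one choice, $\psi_0(Z)\le\frac12\ln q$, and then
$\psi_K(Z)-\psi_0(Z)\ge\frac14\ln q$. Applying Lemma~\ref{lem:chain} with
$u=\ln q$ to both choices gives
$$
\sum_{n\ge0}\Pr[\rho(Z_n)>\theta]\le32\,\ell^3K^2.\qedhere
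$$
\end{proof}

\section{Discussion}
The constant in Theorem~\ref{thm:gain} does not depend on the field, so
its consequence for sets extends to infinite fields. Let $A$ be a finite
subset of any field, let $\lambda\ne0$, and suppose that
$|B_k|\ge|A|^2$. Consider the ring generated by $A$, $\lambda^{\pm1}$,
and the inverses of the nonzero differences within $A$ and within $B_k$.
Its quotient by a maximal ideal is a finite field into which both $A$ and
$B_k$ inject. Hence $|A+\lambda A|\ge|A|^{1+c/k}$. For transcendental
$\lambda\in\mathbb C$ this recovers the theorem of \cite{CL1}.

Theorem~\ref{thm:speed} determines the polarization time up to constants,
but it bounds the scaling exponent only from above. For $2\times2$
kernels over $\F_{2^m}$, $m\ge3$, its decay rate has the right order.
There $\kappa_*=m$ for every generator $\lambda$. If $X$ is uniform on
the span of $1,\lambda,\dots,\lambda^{d-1}$, with $0<d<m$, then the two
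transforms give the same source with $d+1$ and $d-1$ in place of $d$, up
to known shifts. The dimension thus performs a simple random walk
absorbed at $0$ and $m$. The unpolarized fraction decays at the rate
$\cos^n(\pi/m)=N^{-\Theta(1/m^2)}$. We have not proved that the
worst-case scaling exponent is of order at least $\kappa_*^2$ for every
kernel.

Finally, Lemma~\ref{lem:commute} uses both the linearity of the kernel
and the commutativity of its entries. The results here therefore do not
cover nonlinear mappings, such as those of \cite{Sasoglu12}.

\begin{thebibliography}{99}
\bibitem{Arikan} E.~Ar\i kan, ``Channel polarization: A method for
constructing capacity-achieving codes for symmetric binary-input
memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Sasoglu} E.~\c Sa\c so\u glu, ``An entropy inequality for
$q$-ary random variables and its application to channel polarization,''
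in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{Sasoglu12} E.~\c Sa\c so\u glu, ``Polar codes for discrete
alphabets,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{MT} R.~Mori and T.~Tanaka, ``Source and channel polarization
over finite fields and Reed--Solomon matrices,'' \emph{IEEE Trans. Inf.
Theory}, vol.~60, 2014.
\bibitem{GV} V.~Guruswami and A.~Velingker, ``An entropy sumset
inequality and polynomially fast convergence to Shannon capacity over all
alphabets,'' in \emph{Proc. CCC}, 2015; arXiv:1411.6993.
\bibitem{GGK} L.~Gavalakis, M.~K. Goh, and I.~Kontoyiannis, ``Entropy
lower bounds and sum-product phenomena,'' arXiv:2604.20233, 2026.
\bibitem{Wang} H.~Wang, ``Sharp high-entropy bounds for sums of
independent discrete random variables,'' arXiv:2609.21459, 2026.
\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon
entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, 2010.
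\bibitem{ALM} E.~Abbe, J.~Li, and M.~Madiman, ``Entropies of weighted
sums in cyclic groups and an application to polar codes,''
\emph{Entropy}, vol.~19, 2017.
\bibitem{BGNRS} J.~B\l asiok, V.~Guruswami, P.~Nakkiran, A.~Rudra, and
M.~Sudan, ``General strong polarization,'' \emph{J. ACM}, vol.~69, 2022.
\bibitem{CSC} T.~Coulhon and L.~Saloff-Coste, ``Isop\'erim\'etrie pour
les groupes et les vari\'et\'es,'' \emph{Rev. Mat. Iberoam.}, vol.~9,
1993.
\bibitem{CL1} D.~Conlon and J.~Lim, ``Sums of transcendental dilates,''
\emph{Bull. London Math. Soc.}, vol.~55, 2023.
\bibitem{KL} S.~Konyagin and I.~\L aba, ``Distance sets of
well-distributed planar sets for polygonal norms,'' \emph{Israel J.
Math.}, vol.~152, 2006.
\bibitem{KP} D.~Krachun and F.~Petrov, ``On the size of $A+\lambda A$ for
algebraic $\lambda$,'' \emph{Mosc. J. Comb. Number Theory}, vol.~12,
2023.
\bibitem{CL2} D.~Conlon and J.~Lim, ``Sums of dilates over groups of
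prime order,'' arXiv preprint, 2024.
\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a
conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025.
\bibitem{BDOT} M.~Bardet, V.~Dragoi, A.~Otmani, and J.-P. Tillich,
``Algebraic properties of polar codes from a new polynomial formalism,''
in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{Schurch} C.~Sch\"urch, ``A partial order for the synthesized
channels of a polar code,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on
discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11,
1983.
\bibitem{AT} E.~Ar\i kan and E.~Telatar, ``On the rate of channel
polarization,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{Halasz} G.~Hal\'asz, ``Estimates for the concentration function
of combinatorial number theory and probability,'' \emph{Period. Math.
Hungar.}, vol.~8, 1977.
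\bibitem{Cohen} J.~E. Cohen, Y.~Iwasa, G.~Rautu, M.~B. Ruskai, E.~Seneta,
and G.~Zbaganu, ``Relative entropy under mappings by stochastic
matrices,'' \emph{Linear Algebra Appl.}, vol.~179, 1993.
\end{thebibliography}

\end{document}
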